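# A Short Proof for the Clique-Wise Extended LMI Design of Discrete-Time Distributed Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the linear matrix inequality (LMI) condition of Fushimi, Watanabe, and Sakurama for distributed static state feedback in discrete-time linear systems. They consider an undirected communication graph whose nodes and edges are covered by a chosen family of cliques. Their theorem states that the condition yields only stabilizing distributed gains, and that it yields every gain of the extended LMI method and of the clique-wise decomposition method. We give a short, self-contained proof under the same assumptions. The key observation is that one of the two LMIs forces a linear equality, under which averaging over the cliques turns the other into the ordinary extended LMI for the same gain. With the bounded real lemma, the argument also proves the $H_\infty$ version.

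## I. INTRODUCTION

In distributed control, each subsystem may use only its own state and those of its neighbors, so the feedback gain must be sparse. The usual LMI substitution $K=ZQ^{-1}$ does not preserve sparsity, and convex design methods therefore restrict the matrix being inverted.

Two such methods are relevant here. The extended LMI method [1], [2] inverts a block-diagonal auxiliary matrix and leaves the Lyapunov matrix free. The clique-wise decomposition method [3] gives each clique its own copy of the states of its nodes, and inverts a matrix with one block per clique. Fushimi, Watanabe, and Sakurama [4, Thm. 1] found a pair of LMIs that guarantees stability and covers both methods. Their proof, the only one we know of, passes through an auxiliary nonconvex solution set. It uses congruences by the inverse of a decision variable, three applications of Finsler's lemma, a completion of squares, and a factorization lemma from [3].

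The contribution of this note is a proof based on one fixed linear map, which averages the copies of each state. This map sends the first LMI of [4] to the ordinary extended LMI. We show that the second LMI contains an equality that makes the map preserve the gain. Stability follows by applying the map, and the inclusion of the extended LMI method follows by writing down a preimage. No nonconvex set is needed.

The individual tools are classical. Expanding and contracting a state space underlies the inclusion principle [5]. Extracting an equality from a semidefinite constraint is the basic step of facial reduction [6]. Equalities that move an inverse past a rectangular matrix are imposed as design constraints in [7]. The elimination of the auxiliary matrix is that of [1]. From [4] we keep the two choices of $\tilde G$ that recover the earlier methods, together with the commutation argument in Lemma 3.

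Section II states the problem, and Section III defines the clique-wise conditions. Section IV proves the theorem. Section V treats $H_\infty$ control.

*Notations:* $O$ is a zero matrix, $\mathrm{blkdiag}$ forms a block-diagonal matrix, and $\ast$ is a block determined by symmetry. The symbol $\subset$ allows equality.

## II. PROBLEM STATEMENT

We study the closed loop

$$x(t+1)=Ax(t)+Bu(t),\qquad u(t)=Kx(t). \tag{1}$$

Subsystem $i\in\mathcal N=\{1,\dots,N\}$ has $n_i$ states and $m_i$ inputs, and we do not require $n_i=m_i$. For an undirected graph $\mathcal G=(\mathcal N,\mathcal E)$, the distributed gains and the stabilizing distributed gains are

$$\mathcal S=\{K: K_{ij}=O\ \text{ whenever } i\ne j,\ (i,j)\notin\mathcal E\}, \tag{2}$$

$$\mathcal K_{\rm all}=\{K\in\mathcal S:\exists P\succ O,\ (A+BK)^\top P(A+BK)-P\prec O\}. \tag{3}$$

The extended LMI method uses the matrix

$$\Phi(G,Q,Z)=\begin{bmatrix}G+G^\top-Q&\ast\\ AG+BZ&Q\end{bmatrix} \tag{4}$$

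and has the solution set

$$\mathcal K_{\rm ext}=\{ZG^{-1}: Z\in\mathcal S,\ Q\succ O,\ G=\mathrm{blkdiag}(G_1,\dots,G_N),\ \Phi(G,Q,Z)\succ O\}. \tag{5}$$

In (5) we have $G+G^\top\succ Q\succ O$, so $G$ is nonsingular.

The next section defines the solution set $\mathcal K_{\mathcal S}$ of the clique-wise decomposition method and the set $\mathcal K_{\mathcal S,\rm ext}$ of [4].

**Problem 1.** Show directly from the defining LMIs that $\mathcal K_{\mathcal S}\cup\mathcal K_{\rm ext}\subset\mathcal K_{\mathcal S,\rm ext}\subset\mathcal K_{\rm all}$.

## III. PRELIMINARIES

Fix cliques $\mathcal C_1,\dots,\mathcal C_q$ of $\mathcal G$, that is, sets of pairwise adjacent nodes. Put

$$\mathcal Q^i=\{k:i\in\mathcal C_k\},\qquad d_i=|\mathcal Q^i|,\qquad d_{ij}=|\mathcal Q^i\cap\mathcal Q^j|.$$

As in [4], the following is assumed throughout.

**Assumption 1.** Every node has $d_i>0$. For $i\ne j$, $d_{ij}>0$ if and only if $(i,j)\in\mathcal E$.

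Let $E$ be the copying matrix: $Ex$ lists, for $k=1,\dots,q$, the states $x_j$ with $j\in\mathcal C_k$. Then $E^\top E=\mathrm{blkdiag}(d_1I,\dots,d_NI)$. Define $E_u$ in the same way for the inputs, and set

$$L=(E^\top E)^{-1}E^\top,\qquad L_u=(E_u^\top E_u)^{-1}E_u^\top,\qquad U=I-EL. \tag{6}$$

The matrix $L$ averages the copies of each state, and $LE=I$. The matrix $U$ is the orthogonal projection onto $\ker L$, so $LU=O$ and $UL^\top=O$. (The formula for $U$ in [4] is printed with its outer transposes interchanged. The projection is what is used there.)

We call $\tilde X$ *clique-wise* if $\tilde X=\mathrm{blkdiag}(\tilde X_1,\dots,\tilde X_q)$, where $\tilde X_k$ has blocks $(\tilde X_k)_{ij}$ indexed by $i,j\in\mathcal C_k$. When these blocks have size $m_i\times n_j$, multiplication gives

$$(E_u^\top\tilde XE)_{ij}=\sum_{k\in\mathcal Q^i\cap\mathcal Q^j}(\tilde X_k)_{ij}. \tag{7}$$

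Let $\tilde A=EAL$, $\tilde B=EBL_u$, $W=\mathrm{blkdiag}(U,U)$, and

$$\Psi(\tilde G,\tilde Q,\tilde Z)=\begin{bmatrix}\tilde G+\tilde G^\top-\tilde Q&\ast\\ \tilde A\tilde G+\tilde B\tilde Z&\tilde Q\end{bmatrix}. \tag{8}$$

The condition of [4] asks for clique-wise $\tilde G$ and $\tilde Z$, an unstructured $\tilde Q\succ O$, and scalars $\rho\in\mathbb R$ and $\eta>0$ such that

$$\Psi(\tilde G,\tilde Q,\tilde Z)+\rho W\succ O, \tag{9}$$

$$\tilde G^\top U+U\tilde G\succeq\eta U. \tag{10}$$

The set $\mathcal K_{\mathcal S,\rm ext}$ consists of the resulting gains

$$K=L_u\tilde Z\tilde G^{-1}E. \tag{11}$$

The set $\mathcal K_{\mathcal S}$ is defined by (9)–(11) with $\tilde Q$ clique-wise and $\tilde G=\tilde Q$.

We need one direction of Finsler's lemma, and include its proof.

**Lemma 1.** Let $Y$ be symmetric with $RYR^\top\succ O$, and let $\Pi$ be the orthogonal projection onto $\ker R$. Then $Y+\rho\Pi\succ O$ for all sufficiently large $\rho$.

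*Proof:* In an orthonormal basis adapted to $\operatorname{im}R^\top\oplus\ker R$,

$$Y+\rho\Pi=\begin{bmatrix}Y_{11}&\ast\\Y_{21}&Y_{22}+\rho I\end{bmatrix},\qquad Y_{11}\succ O.$$

The Schur complement $\rho I+Y_{22}-Y_{21}Y_{11}^{-1}Y_{21}^\top$ is positive definite for large $\rho$. ∎

## IV. MAIN RESULT

Define the *average* of $(\tilde G,\tilde Q,\tilde Z)$ to be

$$G=L\tilde GL^\top,\qquad Q=L\tilde QL^\top,\qquad Z=L_u\tilde ZL^\top. \tag{12}$$

The matrix $R=\mathrm{blkdiag}(L,L)$ has full row rank, and $W$ is the orthogonal projection onto its kernel. Since $L\tilde A=AL$ and $L\tilde B=BL_u$, we have

$$R\,\Psi(\tilde G,\tilde Q,\tilde Z)\,R^\top=\Phi(G,Q,Z). \tag{13}$$

The key step is that, under (10), averaging preserves the gain.

**Lemma 2.** Let $\tilde G$ and $\tilde Z$ be clique-wise. Suppose that (10) holds with $\eta>0$ and that $\tilde G+\tilde G^\top+\sigma U\succ O$ for some $\sigma\in\mathbb R$. Then $\tilde G$ is nonsingular, and the gain (11) satisfies $K\in\mathcal S$ and $KG=Z$, with $G$ and $Z$ as in (12).

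*Proof:* If $\tilde Gv=0$, then (10) gives $Uv=0$. Hence $v^\top(\tilde G+\tilde G^\top+\sigma U)v=0$, so $v=0$. Thus $\tilde Z\tilde G^{-1}$ exists and is clique-wise, and (7) with Assumption 1 gives $K\in\mathcal S$.

The matrix $M=\tilde G^\top U+U\tilde G-\eta U$ is positive semidefinite, and $LML^\top=O$ because $LU=O$. Therefore $M^{1/2}L^\top=O$, and

$$O=ML^\top=U\tilde GL^\top=\tilde GL^\top-EG. \tag{14}$$

It follows that $KG=L_u\tilde Z\tilde G^{-1}EG=L_u\tilde ZL^\top=Z$. ∎

Next, the variables of the extended LMI method are always averages.

**Lemma 3.** Let $Z\in\mathcal S$, $G=\mathrm{blkdiag}(G_1,\dots,G_N)$, and $G+G^\top\succ Q\succ O$. Then there are clique-wise $\tilde G,\tilde Z$ and $\tilde Q\succ O$ with average $(G,Q,Z)$, such that (10) holds for some $\eta>0$ and the gain (11) equals $ZG^{-1}$.

*Proof:* Take

$$\tilde G_k=\mathrm{blkdiag}(d_jG_j:j\in\mathcal C_k),\qquad \tilde Q=EQE^\top+U,\qquad (\tilde Z_k)_{ij}=\frac{d_id_j}{d_{ij}}Z_{ij}.$$

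Then $L\tilde QL^\top=Q$, and $\tilde Q\succ O$ because $U$ is the identity on $\ker E^\top$. By (7) and Assumption 1, $L_u\tilde ZL^\top=Z$.

The vector $L^\top x$ has $x_j/d_j$ at each copy of node $j$. Hence $\tilde GL^\top=EG$ and $\tilde G^\top L^\top=EG^\top$. In particular $L\tilde GL^\top=G$. Since $EL=L^\top E^\top$, we also get $\tilde GEL=EGE^\top=EL\tilde G$, so $\tilde G$ commutes with $U$.

For $\eta=\lambda_{\min}(Q)$ we have $\tilde G+\tilde G^\top\succeq\eta I$, and therefore

$$\tilde G^\top U+U\tilde G=U(\tilde G+\tilde G^\top)U\succeq\eta U.$$

Lemma 2 with $\sigma=0$ shows that the gain is $ZG^{-1}$. ∎

We can now solve Problem 1.

**Theorem 1** ([4, Thm. 1]). Under Assumption 1, every solution of (9) and (10) has nonsingular $\tilde G$, and

$$\mathcal K_{\mathcal S}\cup\mathcal K_{\rm ext}\subset\mathcal K_{\mathcal S,\rm ext}\subset\mathcal K_{\rm all}.$$

*Proof:* First, take a solution of (9) and (10). The upper-left block of (9) allows us to apply Lemma 2 with $\sigma=\rho$. Thus $\tilde G$ is nonsingular, $K\in\mathcal S$, and $AG+BZ=FG$, where $F=A+BK$. By (9), (13), and $RW=O$, we have $\Phi(G,Q,Z)\succ O$. Hence $Q\succ O$ and

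$$O\prec\begin{bmatrix}F&-I\end{bmatrix}\begin{bmatrix}G+G^\top-Q&\ast\\FG&Q\end{bmatrix}\begin{bmatrix}F^\top\\-I\end{bmatrix}=Q-FQF^\top.$$

Comparing the two Schur complements of $\begin{bmatrix}Q^{-1}&\ast\\F&Q\end{bmatrix}$ gives $Q^{-1}-F^\top Q^{-1}F\succ O$. So $K\in\mathcal K_{\rm all}$, with $P=Q^{-1}$.

Next, $\mathcal K_{\mathcal S}\subset\mathcal K_{\mathcal S,\rm ext}$ holds because $\mathcal K_{\mathcal S}$ is the special case $\tilde G=\tilde Q$.

Finally, take $(G,Q,Z)$ as in (5). Lemma 3 provides variables that satisfy (10) and produce the gain $ZG^{-1}$. By (13), $R\Psi R^\top=\Phi\succ O$, so Lemma 1 provides $\rho$ satisfying (9). Thus $\mathcal K_{\rm ext}\subset\mathcal K_{\mathcal S,\rm ext}$. ∎

**Remark 1.** The first inclusion cannot be made strict for every graph. If a clique contains $i$ but not $j$, the corresponding block of (14) reads $G_{ij}=O$. Suppose that $\mathcal Q^i\not\subset\mathcal Q^j$ for all $i\ne j$, as happens for a cycle of length at least four with its maximal cliques. Then the average of any solution has block-diagonal $G$. It also satisfies $\Phi\succ O$, $KG=Z$, and, by (7), $Z\in\mathcal S$. In this case $\mathcal K_{\mathcal S,\rm ext}=\mathcal K_{\rm ext}$.

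**Remark 2.** For any clique family satisfying Assumption 1, the same observation shows that $G_{ij}\ne O$ implies $\mathcal Q^i\subset\mathcal Q^j$. Hence $\mathcal SG\subset\mathcal S$. The averaged variable thus has the invariance property that is used as a design condition in [8], [9], and [10, Prop. 4.1].

## V. APPLICATION TO $H_\infty$ CONTROL

Lemmas 2 and 3 do not involve the plant, so they apply unchanged to

$$x(t+1)=Ax(t)+Bu(t)+B_ww(t),\qquad y(t)=Cx(t)+Du(t)+D_ww(t).$$

With $F=A+BK$ and $H=C+DK$, the closed-loop transfer function is $T(z)=H(zI-F)^{-1}B_w+D_w$. (The formula for $T$ printed in [4] omits $DK$, although $D$ appears in the output equation and the synthesis LMIs there.) Let $\mathcal K_{\rm all}^{\infty,\gamma}$ be the set of $K\in\mathcal S$ for which $F$ is Schur and $\|T\|_\infty<\gamma$.

Put

$$\Xi_\gamma(G,Q,Z)=\begin{bmatrix}-Q&\ast&\ast&\ast\\(AG+BZ)^\top&Q-G-G^\top&\ast&\ast\\B_w^\top&O&-\gamma I&\ast\\O&CG+DZ&D_w&-\gamma I\end{bmatrix}.$$

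Let $\Theta_\gamma(\tilde G,\tilde Q,\tilde Z)$ be the same expression with $(\tilde A,\tilde B,EB_w,CL,DL_u)$ in place of $(A,B,B_w,C,D)$. The set $\mathcal K_{\rm ext}^{\infty,\gamma}$ is obtained from (5) by replacing $\Phi\succ O$ with $\Xi_\gamma\prec O$. The sets $\mathcal K_{\mathcal S}^{\infty,\gamma}$ and $\mathcal K_{\mathcal S,\rm ext}^{\infty,\gamma}$ are obtained from their counterparts by replacing (9) with

$$\Theta_\gamma(\tilde G,\tilde Q,\tilde Z)+\mathrm{blkdiag}(\rho W,O)\prec O. \tag{15}$$

We use the standard bounded real lemma, written for the transposed system.

**Lemma 4** ([11]). If $Q\succ O$ and

$$\begin{bmatrix}FQF^\top-Q&\ast&\ast\\B_w^\top&-\gamma I&\ast\\HQF^\top&D_w&HQH^\top-\gamma I\end{bmatrix}\prec O, \tag{16}$$

then $F$ is Schur and $\|T\|_\infty<\gamma$.

**Theorem 2** ([4, Thm. 2]). Under Assumption 1, for every $\gamma>0$,

$$\mathcal K_{\mathcal S}^{\infty,\gamma}\cup\mathcal K_{\rm ext}^{\infty,\gamma}\subset\mathcal K_{\mathcal S,\rm ext}^{\infty,\gamma}\subset\mathcal K_{\rm all}^{\infty,\gamma}.$$

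*Proof:* The matrix $R_\infty=\mathrm{blkdiag}(L,L,I,I)$ has full row rank, and $\mathrm{blkdiag}(W,O)$ is the orthogonal projection onto its kernel. As in (13),

$$R_\infty\Theta_\gamma(\tilde G,\tilde Q,\tilde Z)R_\infty^\top=\Xi_\gamma(G,Q,Z). \tag{17}$$

Take a solution of (10) and (15). The second diagonal block of (15) allows us to apply Lemma 2 with $\sigma=-\rho$, so $K\in\mathcal S$ and $Z=KG$. By (17), $\Xi_\gamma(G,Q,KG)\prec O$, and in particular $Q\succ O$. Multiply this inequality on the left by the full-row-rank matrix

$$\begin{bmatrix}I&F&O&O\\O&O&I&O\\O&H&O&I\end{bmatrix}$$

and on the right by its transpose. All terms containing $G$ cancel, leaving (16). Hence $K\in\mathcal K_{\rm all}^{\infty,\gamma}$.

The set $\mathcal K_{\mathcal S}^{\infty,\gamma}$ is again the special case $\tilde G=\tilde Q$. For a gain in $\mathcal K_{\rm ext}^{\infty,\gamma}$, the inequality $\Xi_\gamma\prec O$ gives $G+G^\top\succ Q\succ O$. Lemma 3 provides variables that satisfy (10) and produce this gain. By (17), Lemma 1 applies to $-\Theta_\gamma$ and gives (15) for sufficiently negative $\rho$. ∎

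## VI. CONCLUSION

We reproved the stabilization and $H_\infty$ theorems of [4] for any family of cliques covering the nodes and edges of an undirected graph. Both follow from the equality (14), which reduces the clique-wise condition to an ordinary extended LMI without changing the gain. The proof also gives the Lyapunov matrix $(L\tilde QL^\top)^{-1}$, which depends on $\tilde Q$ alone. The argument relies on (10), so it does not address the auxiliary nonconvex condition of [4, Lemma 6], which neither theorem now requires.
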